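# Identifying Reallocation Effects in Mover Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With more than two treatments, the coefficients of a mover regression need not average anyone's treatment effects. I ask whether they instead measure the effect of a policy: small subsidies that shift part of the population from one treatment to another while leaving all other treatment shares unchanged. In steady-state logit models with unrestricted heterogeneity in preferences and treatment effects, the coefficients equal this policy's effect on mean outcomes. The identity holds for the usual regression under random search, and for a regression that skips a period under symmetric moving costs. It requires neither instruments nor effect homogeneity. With asymmetric costs, the usual regression obeys a sharp error bound that does not depend on the number of treatments. Exact identification, however, can then fail at every panel length. With three or more treatments, the worst-case width of the identified set from $T$ periods is of order $T^{-2}$, up to logarithmic factors.

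## 1 Introduction

Economists often learn about firms, hospitals and places by regressing outcomes on individual and treatment fixed effects, following Abowd et al. (1999). Hull (2018) studies these mover regressions under parallel trends. With two treatments, he finds that the coefficient is a convex average of causal effects. With more, it need not be, because the regression adds up effects for different people along chains of treatments. He restores a causal interpretation by assuming that effects are conditionally homogeneous across movers.

Some policies also add up effects for different people along chains. Suppose a planner enlarges treatment $k$, shrinks treatment $j$, and holds all others at their current size. Those who enter $k$ leave vacancies elsewhere, which other people fill, until the chain reaches $j$. This paper asks whether the regression's chains are the planner's chains.

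In two standard models of mobility, I show that they are. A contrast of mover regression coefficients then equals the total effect of this reallocation, however treatment effects vary across people and however people sort on them. The result covers cases in which the contrast has the opposite sign to every individual's effect. In those cases the policy has the opposite sign too.

The identity uses the time-reversibility of each individual's mobility, so I next allow arbitrary individual-specific moving costs. The usual regression remains close to the reallocation effect when moves are infrequent. But no finite panel identifies the effect in general, even if the observed data are exactly reversible. I determine the rate at which the remaining ambiguity vanishes, up to logarithms.

This analysis complements recent work on what mover regressions fail to identify. Goldsmith-Pinkham et al. (2024) and de Chaisemartin and D'Haultfœuille (2023) show how one treatment's effects contaminate another's coefficient. Building on Kline (2024), Huang et al. (2026) write trend-adjusted contrasts as convex averages of sums along paths, and characterize when these equal effects for a randomly drawn worker. Kwon and Pecenco (2026) bound average effects under a sign restriction on selection. Each of these papers targets averages of individual effects. I keep the regression and change the target.

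The closest result is that of Bengtsson and Engström (2026). They show that multi-treatment two-stage least squares recovers the total effect of a capacity expansion, provided the instruments act on the same margin as the policy. My target parameter is essentially theirs, but here there is no instrument and the policy never varies. For a binary treatment under unconfoundedness, Zhou and Opacic (2022) interpret variance-weighted effects as derivatives along the odds shifts of Kennedy (2019). Borusyak et al. (2022) and Oh and Seo (2023) use baseline flows to recover how population shares respond to shocks in logit models, the latter with persistent heterogeneity. The principle that steady-state fluctuations reveal responses is the fluctuation–dissipation theorem of physics (Kubo, 1966). To my knowledge it has not been used to interpret mover regression coefficients.

The long-panel result contributes to the literature on average effects in nonlinear panels. In static logit models, bounds on such effects can shrink geometrically in $T$ (Davezies et al., 2021). In dynamic logit models with common switching costs, some are point identified (Aguirregabiria and Carro, 2021; Dobronyi et al., 2021). With individual-specific costs I find a polynomial rate. The lower bound uses moment matching, as in Cai and Low (2011). The upper bound uses Chebyshev acceleration, which is standard for reversible Markov chains (e.g. Apers and Sarlette, 2019), in a recursive form that does not need reversibility.

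Section 2 defines reallocation effects and links them to mover regressions. Section 3 treats asymmetric moving costs, and Section 4 concludes. Proofs are in the appendix.

## 2 Reinterpreting Mover Regressions

Individual $i$ chooses a treatment $J_{it}\in\{0,\dots,J-1\}$ and has outcome $Y_{it}$ in periods $t=0,\dots,T-1$. Let $D_{it}$ be the vector of all $J$ treatment indicators. The mover regression is

$$
Y_{it}=\alpha_i+\xi_t+D_{it}'\beta+e_{it}. \tag{1}
$$

Only contrasts $\beta_k-\beta_j$ are determined, so I normalize $\beta$ to lie in $\mathbf 1^\perp$, the space of vectors that sum to zero. When (1) is fit to two periods $s<t$, it amounts to regressing $\Delta Y_i=Y_{it}-Y_{is}$ on $\Delta D_i=D_{it}-D_{is}$ and a constant. All results concern population quantities.

### 2.1 Marginal Reallocation Effects

Each individual has an unobserved permanent type $\theta_i$, of any dimension and distribution. I use three assumptions.

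**Assumption LC** (*Logit choice*): In period $t$, individual $i$ draws a choice situation $Z_{it}$, whose distribution given her type and history depends only on $(\theta_i,J_{i,t-1})$. She chooses the $j$ that maximizes $u_j(\theta_i,Z_{it})+\varepsilon_{ijt}$. The $\varepsilon_{ijt}$ are i.i.d. standard Gumbel, independent of her type, situation and history.

**Assumption SS** (*Steady state*): Given $\theta_i$, the process $(Z_{it},J_{it})$ is stationary.

**Assumption TE** (*Type-conditional exogeneity*): $Y_{it}=Y_{it}^{J_{it}}$, where the potential outcome $Y_{it}^j$ has finite variance. Its mean, given $\theta_i$ and all of $i$'s choices, situations and taste shocks, is $y_{jt}(\theta_i)$.

The payoffs $u_j$ include continuation values, so individuals may be forward-looking. They equal $-\infty$ for unavailable treatments. Given $\theta$, treatments follow a Markov chain with transition matrix $P_\theta$ and stationary distribution $\pi_\theta$.

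Say that effects are *stable* if $y_{jt}(\theta)=y_j(\theta)+\tau_t$. Hull's impersistence and parallel trends conditions then hold. His effect homogeneity condition generally does not, since the vector $y(\theta)$ may be arbitrarily related to preferences.

Now consider an unanticipated subsidy $v\in\mathbb R^J$, added to payoffs in period $t$ only. It leaves continuation values and potential outcomes unchanged. Let $q(v)$ and $\bar Y_t(v)$ be the resulting treatment shares and mean outcome in that period. Define

$$
\Sigma_{it}=\operatorname{Var}(D_{it}\mid\theta_i,Z_{it}),\qquad R=E[\Sigma_{it}],\qquad r_t=E[\Sigma_{it}\,y_t(\theta_i)].
$$

I maintain Assumptions LC, SS and TE unless stated otherwise. I also assume that $R$ has rank $J-1$, which says that substitution connects all treatments.

**Lemma 1:** Every share vector near $q(0)$ is implemented by a locally unique subsidy in $\mathbf 1^\perp$. As a function of these shares, the mean outcome is differentiable at $q(0)$ with gradient

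$$
\gamma_t=R^+r_t, \tag{2}
$$

where $R^+$ is the pseudoinverse of $R$.

I call $\gamma_{kt}-\gamma_{jt}$ the *marginal reallocation effect* from $j$ to $k$. It is the change in total outcomes per place transferred from $j$ to $k$, when subsidies adjust to keep every other treatment at its current size. Under stable effects it does not depend on $t$, and I write $\gamma$. Equation (2) is not yet an identification result, since $\Sigma_{it}$ conditions on unobservables.

### 2.2 Search and Symmetric Moving Costs

I consider two special cases of Assumption LC.

In the *search model*, $Z_{it}$ is a menu $M$ containing the current treatment $j$. It is drawn with probability $\nu_\theta(M)/f_\theta(j)$, where $\nu_\theta\ge0$ is arbitrary and $f_\theta(j)=\sum_{M\ni j}\nu_\theta(M)$. Payoffs are $V_k(\theta)$ for $k\in M$. Each type's chain is taken to be irreducible on the treatments it can be offered; otherwise split the type. This model nests static mixed logit and logit choice at random revision dates. It also nests on-the-job search with one logit comparison per offer, as in the voluntary moves of Sorkin (2018).

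In the *moving cost model*, $Z_{it}=J_{i,t-1}$, and the payoff from choosing $k$ at origin $j$ is $V_k(\theta)-c_\theta(j,k)$, with finite costs. This is the dynamic logit used to study migration and sectoral choice (e.g. Artuç et al., 2010). Call costs *symmetric* if

$$
c_\theta(j,k)=\bar c_\theta(j,k)+a_j(\theta)+b_k(\theta),\qquad \bar c_\theta(j,k)=\bar c_\theta(k,j).
$$

This allows costs that depend on distance, along with entry and exit fees, all varying freely across people. It always holds when $J=2$.

**Proposition 1:** Fit the mover regression to periods $s$ and $t$, with or without stayers. Suppose either that (a) the search model holds and $s=t-1$, or that (b) the moving cost model holds with symmetric costs and $s=t-2$. Then

$$
\beta=\tfrac12(\gamma_s+\gamma_t).
$$

In particular, $\beta=\gamma$ when effects are stable.

The reason is that the response to a subsidy depends on the variance of an individual's choice in a given situation. Measuring that variance takes two independent choices in the same situation. In both models the individual's past supplies the second choice. Given today's menu, the treatment she arrived with is distributed like a fresh choice from that menu. With symmetric costs, given where she was last period, the place she came from is distributed like the place she goes next.

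As an example, take two equally common types. Type A always faces the menu $\{0,1\}$ and has outcomes $(0,-1,1)$ in treatments $(0,1,2)$. Type B always faces $\{1,2\}$ and has outcomes $(0,2,1)$. Everyone gains 1 from treatment 2 relative to treatment 0, so Hull's mover average treatment effect is 1. Yet the regression gives $\beta_2-\beta_0=-2$.

For the planner, $-2$ is correct. To transfer a place from 0 to 2, she must induce an A to move from 0 to 1 and a B to move from 1 to 2. Each loses 1. A criterion that rules out sign reversals would here rule out the true policy effect.

The argument also gives a result without parallel trends. In either case of Proposition 1, $\gamma_t$ is twice the coefficient from regressing the *level* $Y_{it}$ on $\Delta D_i$. This remains true if $Y_{it}^j$ includes a term $\kappa(\theta_i)\varepsilon_{ijt}$, so that people select on transitory gains.

In the search model, the interpretation extends to longer panels. Define *cumulative* reallocation effects as in Lemma 1, with shares and mean outcomes summed from the date of the subsidy to a final date.

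**Corollary to Proposition 1:** Suppose the search model holds and effects are stable. A regression on two periods $\ell$ apart identifies cumulative reallocation effects over $\ell$ periods. Regression (1) on all $T$ periods identifies cumulative reallocation effects through period $T-1$, when the date of the subsidy is drawn from $\{1,\dots,T-1\}$ with probability proportional to that date.

The logit form cannot be dropped, even when choice is static.

**Proposition 2:** In place of Assumption LC, suppose choices are i.i.d. given type, with positive probabilities $p(u(\theta)+v)$. Let $p$ be continuously differentiable on $\mathbb R^J$ and invariant to common shifts, with a symmetric Jacobian that is positive definite on $\mathbf 1^\perp$. If $\beta=\gamma$ in every two-type population with stable effects, then $p_j(u)\propto\exp(a_j+cu_j)$ for some $a\in\mathbb R^J$ and $c>0$.

Among regular additive random utility models, logit is thus the only one for which the identity holds under unrestricted heterogeneity.

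## 3 Identification with Asymmetric Moving Costs

Both cases of Proposition 1 imply equal flows in the two directions between any pair of treatments. This can fail in a steady state, as when workers climb a job ladder and then fall off it. I now consider the moving cost model with arbitrary costs and stable effects. Setting $V=0$ and $c_\theta=-\log P_\theta$ shows that this model allows every strictly positive transition matrix.

### 3.1 Approximation by the Mover Regression

The first result applies to the ordinary first-differenced regression.

**Proposition 3:** Suppose $1-P_\theta(j,j)\le m<1$ for all $\theta$ and $j$. Fit the mover regression to two consecutive periods, and let $\tilde e_i$ be the residual of its differenced form. Then

$$
E\big[(\Delta D_i'(\beta-\gamma))^2\mid\Delta D_i\ne0\big]\;\le\;\frac{m^2}{4(1-m)}\,E\big[\tilde e_i^2\mid\Delta D_i\neq0\big]. \tag{3}
$$

The constant cannot be improved.

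The left side is the mean squared error of the regression contrasts, as measures of reallocation effects, over the moves that people make. The bound does not involve the number of treatments or the shape of the mobility network. If no type moves with probability above $0.2$, the root mean squared error is less than 12 percent of the root mean squared residual among movers. Note that $m$ must bound each type's mobility, and not only the average.

### 3.2 Identification from Long Panels

One might hope to remove this error by using more periods. Fix $J$ and $\lambda>0$. Consider all steady-state moving cost populations with stable effects, $|y_j(\theta)|\le1$, and $x'Rx\ge\lambda|x|^2$ on $\mathbf 1^\perp$.

Let $W_T$ be the supremum of the difference in any marginal reallocation effect between two such populations with the same distribution of $(J_{it},Y_{it})_{t=0}^{T-1}$. This is the worst-case width of the identified set. By Proposition 1, $W_T=0$ for $T\ge3$ if $J=2$, or if only symmetric costs are allowed.

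**Proposition 4:** Let $J\ge3$ and $\lambda\le1/(2J)$. There is a constant $C$, depending only on $J$ and $\lambda$, such that for all $T\ge3$,

$$
\frac{1}{1600\,J^3\,T^2}\;\le\;W_T\;\le\;\frac{C(\log T)^{4(J-1)}}{T^2}. \tag{4}
$$

The lower bound holds even among populations whose observed panel is invariant to reversing time.

The lower bound shows that Proposition 1 does not extend to general costs under any choice of estimator or panel length. It also shows that symmetry cannot be verified from aggregate flows. The upper bound holds with no assumption on how quickly individuals' chains mix.

For intuition, note that $R$ involves the products $\pi_\theta(j)P_\theta(j,k)P_\theta(j,l)$, which describe two choices from the same origin. Without reversibility, a second choice is observed only when the individual returns to $j$. Simply waiting for a return leaves an error of order $1/T$. The proof instead places signed weights on return paths, so that $T$ observed periods do the work of nearly $T^2$. Markov's inequality for polynomials shows that this quadratic gain is the most available.

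## 4 Conclusions

A mover regression that does not average individual treatment effects may still be causal. In steady-state logit models of search, or of symmetric moving costs, a suitable mover regression gives the effect of transferring places between treatments, including the chain of moves that the transfer sets off. With asymmetric costs the usual regression approximates this effect, and the best achievable worst-case error falls at about the rate $T^{-2}$.

These results replace restrictions on treatment effects with restrictions on mobility. They require a steady state, logit shocks, and a subsidy that shifts everyone's payoffs equally. The weights behind the upper bound in (4) establish identification and are not proposed as a practical estimator. I do not know whether its logarithmic factor can be removed.

## References

Abowd, J., F. Kramarz, and D. Margolis (1999): "High Wage Workers and High Wage Firms," *Econometrica*, 67.

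Aguirregabiria, V. and J. Carro (2021): "Identification of Average Marginal Effects in Fixed Effects Dynamic Discrete Choice Models," arXiv:2107.06141.

Apers, S. and A. Sarlette (2019): "Quantum Fast-Forwarding: Markov Chains and Graph Property Testing," arXiv:1804.02321.

Artuç, E., S. Chaudhuri, and J. McLaren (2010): "Trade Shocks and Labor Adjustment: A Structural Empirical Approach," *American Economic Review*, 100.

Bengtsson, N. and P. Engström (2026): "The Cascade Identity: 2SLS as a Policy Parameter in Capacity-Constrained Settings," arXiv:2603.21917.

Borusyak, K., R. Dix-Carneiro, and B. Kovak (2022): "Understanding Migration Responses to Local Shocks," Working Paper.

Cai, T. and M. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39.

Davezies, L., X. D'Haultfœuille, and L. Laage (2021): "Identification and Estimation of Average Marginal Effects in Fixed Effects Logit Models," Working Paper.

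de Chaisemartin, C. and X. D'Haultfœuille (2023): "Two-Way Fixed Effects and Differences-in-Differences Estimators with Several Treatments," *Journal of Econometrics*, 236.

Dobronyi, C., J. Gu, and K. Kim (2021): "Identification of Dynamic Panel Logit Models with Fixed Effects," arXiv:2104.04590.

Goldsmith-Pinkham, P., P. Hull, and M. Kolesár (2024): "Contamination Bias in Linear Regressions," *American Economic Review*, 114.

Huang, X., T. Lamadon, M. Mogstad, A. Shaikh, and D. Wilhelm (2026): "Do Firm Effects Add Up?" arXiv:2611.35915.

Hull, P. (2018): "Estimating Treatment Effects in Mover Designs," arXiv:1804.06721.

Kennedy, E. (2019): "Nonparametric Causal Effects Based on Incremental Propensity Score Interventions," *Journal of the American Statistical Association*, 114.

Kline, P. (2024): "Firm Wage Effects," *Handbook of Labor Economics*, 5.

Kubo, R. (1966): "The Fluctuation-Dissipation Theorem," *Reports on Progress in Physics*, 29.

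Kwon, S. and M. Pecenco (2026): "AKM When Mobility May Be Endogenous," arXiv:2612.39980.

Oh, R. and J. Seo (2023): "Sectoral Shocks and Labor Market Dynamics: A Sufficient Statistics Approach," Working Paper.

Sorkin, I. (2018): "Ranking Firms Using Revealed Preference," *Quarterly Journal of Economics*, 133.

Zhou, X. and A. Opacic (2022): "Marginal Interventional Effects," Working Paper.

## Appendix

I drop the subscript $i$, and write $\mathbf e_j$ for the $j$th unit vector.

### Proof of Lemma 1

Given $(\theta,Z_t)$, choice probabilities under the subsidy are $p_j^v\propto p_je^{v_j}$. Their Jacobian at $v=0$ is $\operatorname{diag}(p)-pp'=\Sigma_t$.

We have $q(v)=E[p^v]$, and Assumption TE gives $\bar Y_t(v)=E[y_t'p^v]$. By dominated convergence both are continuously differentiable, with derivatives $R$ and $r_t$ at zero. The matrix $R$ is invertible on $\mathbf 1^\perp$, so the inverse function theorem and the chain rule give the result. $\square$

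### Proof of Proposition 1 and Corollary

I first show that $J_s$ and $J_t$ are i.i.d. given $(\theta,Z_t)$.

In case (a), suppose $J_{t-1}$ has distribution proportional to $f_\theta(j)e^{V_j}$. Then

$$
P(J_{t-1}=j,\,Z_t=M\mid\theta)\propto\nu_\theta(M)\,e^{V_j}\,\mathbf 1[j\in M].
$$

Given $M$, the origin therefore has the logit distribution on $M$, and $J_t$ is an independent draw from the same distribution. Hence the supposed distribution is stationary, and by irreducibility it is $\pi_\theta$.

In case (b), put $w_k=V_k-b_k$. Then $P_\theta(j,k)=e^{w_k-\bar c(j,k)}/N_j$, where $N_j$ is a normalizing constant. With $\pi_\theta(j)\propto e^{w_j}N_j$, the flow $\pi_\theta(j)P_\theta(j,k)$ is symmetric in $(j,k)$, so the stationary chain is reversible. Given $Z_t=J_{t-1}=j$, both $J_{t-2}$ and $J_t$ thus have distribution $P_\theta(j,\cdot)$. They are independent by the Markov property.

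In both cases it follows that $E[\Delta D]=0$ and $E[\Delta D\Delta D']=2R$. By Assumption TE,

$$
E[\Delta D\,Y_t]=E[\Sigma_ty_t]=r_t,\qquad E[\Delta D\,Y_s]=-E[\Sigma_ty_s]=-r_s,
$$

where the last equality uses stationarity. Thus $\beta=(2R)^+(r_s+r_t)$. Dropping stayers divides all these moments by the probability of moving, and so leaves $\beta$ unchanged. The first equality also shows that regressing $Y_t$ on $\Delta D$ gives $\gamma_t/2$.

Now add $\kappa(\theta)\varepsilon_{jt}$ to $Y_t^j$. Given $(\theta,Z_t)$ and the choice of $j$, the shock $\varepsilon_{jt}$ has mean $-\log p_j^v$ plus Euler's constant. Differentiating this term in the mean outcome contributes $-\kappa\sum_j\partial p_j^v/\partial v=0$. The derivative of $\bar Y_t$ is therefore $E[\operatorname{Cov}(D_t,Y_t\mid\theta,Z_t)]$. This still equals $E[\Delta D\,Y_t]$, because $J_s$ is conditionally independent of $\varepsilon_t$ and distributed like $J_t$.

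For the corollary, fix a type and let $\Pi=\operatorname{diag}(\pi_\theta)$. By case (a), $\Pi P_\theta=E[pp'\mid\theta]$ is symmetric and positive semidefinite, and $E[\Sigma_t\mid\theta]=\Pi(I-P_\theta)$. After the subsidy, choices evolve according to $P_\theta$. For any vector $f$, the derivative with respect to $v$ of the mean of $f(J_{t+n})$ is therefore $\Pi(I-P_\theta)P_\theta^nf$.

Summing over $n=0,\dots,\ell-1$ gives

$$
\Pi(I-P_\theta^\ell)f=\tfrac12E[\Delta_\ell D\,\Delta_\ell D'\mid\theta]\,f,
$$

where $\Delta_\ell$ is the $\ell$-period difference. Take $f=\mathbf e_j$ and $f=y(\theta)$, and average over types. Cumulative shares and outcomes then have derivatives $\frac12E[\Delta_\ell D\Delta_\ell D']$ and $\frac12E[\Delta_\ell D\Delta_\ell Y]$. The former matrix dominates $R$, since the eigenvalues of $P_\theta$ lie in $[0,1]$, so it has rank $J-1$. This proves the first claim.

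Because $E[D_t]$ is constant, the normal equations of (1) sum these moments over all pairs of periods, giving lag $\ell$ the weight $T-\ell$. A subsidy at date $T-\ell$, followed through date $T-1$, is followed for $\ell$ periods. This proves the second claim. $\square$

### Proof of Proposition 2

Let $G(u)$ be the Jacobian of $p$ and let $\Lambda(u)=\operatorname{diag}(p)-pp'$. Both are positive definite operators on $\mathbf 1^\perp$. Mix two types $u$ and $\tilde u$ equally, with outcome vectors $y\in\mathbf 1^\perp$ and $0$. Then

$$
\beta=(\Lambda(u)+\Lambda(\tilde u))^{-1}\Lambda(u)y,\qquad \gamma=(G(u)+G(\tilde u))^{-1}G(u)y.
$$

Equality for all $y$ implies $G(\tilde u)=H\Lambda(\tilde u)$, where $H=G(u)\Lambda(u)^{-1}$. Fix $u$. By symmetry of $G$, we have $H\Lambda(\tilde u)=\Lambda(\tilde u)H'$ for every $\tilde u$.

Now $\Lambda=\sum_{j<k}p_jp_k(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)'$. The image of $p$ is open in the simplex, and the functions $p_jp_k$ are linearly independent on any such set. So the $\Lambda(\tilde u)$ span all symmetric operators on $\mathbf 1^\perp$.

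It follows that $H$ is symmetric and commutes with every symmetric operator. Thus $H=cI$, with $c>0$. The equation $G=c\Lambda$ then says that $\log(p_k/p_j)-c(u_k-u_j)$ has zero gradient for all $j$ and $k$. $\square$

### Proof of Proposition 3

The argument is a form of Wielandt's inequality. For functions $f,g$ of type and treatment, write $\Delta f=f(\theta,J_t)-f(\theta,J_{t-1})$ and define

$$
\langle f,g\rangle=E[\Delta f\Delta g],\qquad [f,g]=E[\operatorname{Cov}(\Delta f,\Delta g\mid\theta,J_{t-1})],\qquad \|f\|^2=\langle f,f\rangle.
$$

Since $\Delta f=0$ for stayers, Cauchy–Schwarz gives $E[\Delta f\mid\theta,J_{t-1}]^2\le mE[(\Delta f)^2\mid\theta,J_{t-1}]$. Hence $(1-m)\|f\|^2\le[f,f]\le\|f\|^2$. By polarization,

$$
\big|[f,g]-(1-\tfrac m2)\langle f,g\rangle\big|\le\tfrac m2\|f\|\,\|g\|. \tag{5}
$$

Treat vectors in $\mathbb R^J$ as functions that do not depend on type. For every such $x$, the normal equations and $E[\Delta D]=0$ give $\langle x,y-\beta\rangle=0$, while (2) gives $[x,y-\gamma]=0$.

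Set $x=\gamma-\beta$ and $z=y-\gamma$. Then $\langle x,z\rangle=-\|x\|^2$ and $\|z\|^2=\|y-\beta\|^2+\|x\|^2$. Applying (5) to $(x,z)$ gives $(1-\frac m2)\|x\|\le\frac m2\|z\|$. Squaring and rearranging,

$$
(1-m)\|x\|^2\le\tfrac{m^2}{4}\|y-\beta\|^2.
$$

The mean of $\tilde e$ given type and choices is $\Delta(y-\beta)$, which vanishes for stayers. Jensen's inequality now yields (3).

For sharpness, take $J=2$ and noiseless outcomes. One type switches with probability $m$ from either treatment and has effect 0. Another switches with probability $m'$ and has effect 1. Choose population shares so that the first type makes up a fraction $w=1/(2-m)$ of movers.

The regression contrast is $1-w$, and the mean squared residual among movers is $w(1-w)$. As $m'\to0$, the reallocation effect tends to $(1-w)/(1-mw)$. The ratio of the two expectations in (3) therefore tends to

$$
\frac{m^2w(1-w)}{(1-mw)^2}=\frac{m^2}{4(1-m)}.\qquad\square
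$$

### Proof of Proposition 4: Lower Bound

In the moving cost model, $R=E[R_\theta]$ and $r=E[R_\theta y(\theta)]$, where

$$
R_\theta=\operatorname{diag}(\pi_\theta)-Q_\theta,\qquad Q_\theta(k,l)=\sum_j\pi_\theta(j)P_\theta(j,k)P_\theta(j,l). \tag{6}
$$

*Step 1: Matching moments.* Let $\eta=1/(100T^2)$ and $g(x)=\eta^2/x$ on $\mathcal I=[\eta,1/8]$. Markov's inequality states that a polynomial $\phi$ of degree at most $T$ satisfies $\max_{\mathcal I}|\phi'|\le2T^2\max_{\mathcal I}|\phi|/|\mathcal I|$.

Suppose such a $\phi$ were within $\eta/8$ of $g$ on $\mathcal I$. Then $\phi(\eta)-\phi(2\eta)\ge\eta/4$, so $|\phi'|\ge1/4$ somewhere. But $|\phi|\le9\eta/8$ and $|\mathcal I|\ge1/9$, so Markov's inequality gives $|\phi'|\le0.21$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one that annihilates these polynomials and integrates $g$ to at least $\eta/8$. Write it as $(\nu-\tilde\nu)/2$. Then $\nu$ and $\tilde\nu$ are probability measures on $\mathcal I$ with the same first $T$ moments, and

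$$
\int g\,d(\nu-\tilde\nu)\ge\eta/4.
$$

*Step 2: Types.* For $x\in\mathcal I$, define a matrix of flows $F$ as follows:

- $F(j,0)=x$ for all $j$.
- $F(0,1)=2x-\eta$, $F(0,2)=\eta$, and $F(0,k)=x$ for $k\ge3$.
- $F(j,k)=1/(2J)$ for distinct $j,k\ge1$, except that $F(1,2)=1/(2J)+x-\eta$.
- For $j\ge1$, $F(j,j)$ makes row $j$ sum to one.

All entries are positive and affine in $x$. The row sums and column sums both equal $\mu=(Jx,1,\dots,1)$, with total $n(x)=Jx+J-1\le2J$.

A *forward* type has transition matrix $F(j,k)/\mu_j$, and a *backward* type has $F(k,j)/\mu_j$. Both have stationary distribution $\mu/n(x)$, and each is the time reversal of the other.

The backward matrix is affine in $x$, since its row 0 is constant. So for either type, $n(x)$ times the probability of any $T$-period path is a polynomial in $x$ of degree at most $T$.

For the backward type, $n(x)R_\theta$ is a polynomial of degree at most two. For the forward type, the only non-polynomial term in (6) comes from $j=0$. Row 0 of $F$ equals $x$ times a constant vector, plus $\eta b'$, where $b=\mathbf e_2-\mathbf e_1$. Hence, for the forward type,

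$$
n(x)R_\theta=\text{a polynomial of degree at most two}-g(x)\,bb'/J.
$$

*Step 3: Populations.* In the first population, a quarter of individuals are forward types and a quarter are backward types. Their $x$ is drawn from $n(x)\nu(dx)/\bar n$, where $\bar n=\int n\,d\nu$. They have outcome vector $\mathbf e_2/J$. Let $R^*$ be their contribution to $R$.

The other half choose uniformly and independently each period, contributing $(I-\mathbf 1\mathbf 1'/J)/(2J)$ to $R$. They have outcome vector $-2R^*\mathbf e_2$, whose entries are at most $1/4$ in absolute value. Outcomes are noiseless and $\tau_t=0$. By construction $r=0$, so $\gamma=0$.

The second population replaces $\nu$ with $\tilde\nu$ and keeps all outcome vectors fixed. Both populations satisfy the eigenvalue bound. By Step 2 they generate the same distribution of the panel, and that distribution is invariant to reversing time. However,

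$$
\tilde R=R+\delta bb',\qquad\tilde r=\frac{\delta}{J}\,b,\qquad \delta=\frac{\int g\,d(\nu-\tilde\nu)}{4J\bar n}\ge\frac{\eta}{32J^2}.
$$

The eigenvalues of $\tilde R$ are at most one, so

$$
\tilde\gamma_2-\tilde\gamma_1=\frac\delta J\,b'\tilde R^+b\ge\frac{2\delta}{J}\ge\frac1{1600J^3T^2}.\qquad\square
$$

### Proof of Proposition 4: Upper Bound

A *path polynomial of degree $N$* is a matrix-valued function $U(P)$ of a stochastic matrix $P$, with the following form. Its $(j,k)$ entry is a linear combination of the probabilities under $P$ of paths from $j$ to $k$ with at most $N$ steps. The coefficients do not depend on $P$, and paths with no steps are allowed. Degrees add under matrix multiplication and multiply under composition.

Call $U$ *admissible* for a set of treatments $A$ if, for every stochastic $P$:

1. $U(P)$ is stochastic;
2. its rows outside $A$ are those of the identity; and
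3. $U(P)f\le f$ whenever $Pf\le f$ on $A$.

Products of admissible path polynomials are admissible. If $K$ is admissible for $A$ and $U$ is admissible for a subset of $A$, then $U(K(P))$ is admissible for $A$.

**Lemma 2:** For each $n\ge0$ there is a constant $C_n$ with the following property. For every set $A$ of $n$ treatments and every $d\ge2$, there is an admissible $U$ of degree at most $C_nd(\log d)^{2n}$ such that

$$
U(P)\mathbf 1_A\le h/d^2
$$

whenever $h\ge0$ and $h-Ph\ge1$ on $A$.

*Proof.* Use induction on $n$, with $U=I$ for $n=0$. The construction speeds up every state, eliminates the fastest one, and recurses. It tries each possible speed and each possible fastest state in turn.

*Construction.* For an integer $\sigma\ge1$, define $\varphi_\sigma$ by

$$
\varphi_\sigma(\sin^2\omega)=\frac{\sin^2(\sigma\omega)}{\sin^2\omega}.
$$

This is a polynomial of degree $\sigma-1$, and $0\le x\varphi_\sigma(x)\le1$ on $[0,1]$. If $\sin\omega\le1/\sigma$ with $\omega\in[0,\pi/2]$, then $\sigma\omega\le\pi/2$, so $\sin(\sigma\omega)\ge(2/\pi)\sigma\sin\omega$. Therefore

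$$
\varphi_\sigma(x)\ge\sigma^2/3\quad\text{for }0\le x\le\sigma^{-2}. \tag{7}
$$

Let $x_j=1-P(j,j)$. For $j\in A$, define

$$
K(j,k)=\varphi_\sigma(x_j)P(j,k)\quad(k\ne j),\qquad K(j,j)=1-x_j\varphi_\sigma(x_j),
$$

and give $K$ identity rows outside $A$. For $j\in A$ we have $(f-Kf)(j)=\varphi_\sigma(x_j)(f-Pf)(j)$. So $K$ is an admissible path polynomial of degree $\sigma$.

For $a\in A$, take the matrix that agrees with $K$ in row $a$ and with the identity elsewhere. Let $B$ be its $N$th power, where $N=\lceil12\log(6d^2)\rceil$. Then $B$ and $\tilde K=KB$ are admissible.

Let $\tilde U$ be given by the inductive hypothesis for the set $\tilde A=A\setminus\{a\}$ and the parameter $3d/\sigma$. Define

$$
U_{\sigma,a}=B\,\tilde U(\tilde K).
$$

Finally, let $U$ be the product, in any fixed order, of the $U_{\sigma,a}$ over all $a\in A$ and all powers of two $\sigma=1,2,4,\dots$ with $\sigma\le d$.

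Then $U$ is admissible. It has at most $n(1+\log_2d)$ factors, each of degree at most

$$
Nd+3(N+1)C_{n-1}\,d\,(\log3d)^{2n-2}.
$$

This gives the degree bound.

*Error bound.* Take $P$ and $h$ as in the statement. For $j\in A$ we have $1\le(h-Ph)(j)\le x_jh(j)$, so $h(j)\ge1/x_j\ge1$.

Let $a$ maximize $x_j$ over $A$. If $x_a\le d^{-2}$, then $U\mathbf 1_A\le\mathbf 1_A\le h/d^2$, as required.

Otherwise there is a power of two $\sigma\le d$ with $1/(4\sigma^2)<x_a\le1/\sigma^2$. Consider the factor $U_{\sigma,a}$. By (7), $h-Kh\ge\sigma^2/3$ on $A$ and $K(a,a)\le11/12$. With $\rho=(11/12)^N\le1/(6d^2)$, it follows that

$$
B\mathbf e_a\le\rho\,\mathbf e_a,\qquad\tilde K\mathbf e_a\le\rho\mathbf 1.
$$

Since $Bh\le h$, the function $\tilde h=3h/\sigma^2$ satisfies $\tilde h-\tilde K\tilde h\ge1$ on $A$. The inductive hypothesis then gives

$$
\tilde U(\tilde K)\mathbf 1_{\tilde A}\le\frac{\tilde h}{(3d/\sigma)^2}=\frac{h}{3d^2}.
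$$

Next let $f=\mathbf e_a+\rho\tilde h$. On $\tilde A$ we have $\tilde Kf\le\rho+\rho(\tilde h-1)=f$. Admissibility of $\tilde U$ therefore gives $\tilde U(\tilde K)\mathbf e_a\le\tilde U(\tilde K)f\le f$.

Add these two bounds and apply $B$. Using $Bh\le h$, $\tilde h\le3h$ and $\mathbf e_a\le h$,

$$
U_{\sigma,a}\mathbf 1_A\le\frac h{3d^2}+\rho\,\mathbf e_a+3\rho h\le\Big(\frac1{3d^2}+4\rho\Big)h\le\frac h{d^2}.
$$

Write $U=U_{\rm left}U_{\sigma,a}U_{\rm right}$. Admissibility gives $U_{\rm right}\mathbf 1_A\le\mathbf 1_A$ and $U_{\rm left}h\le h$. Hence $U\mathbf 1_A\le h/d^2$. $\square$

I now prove the upper bound. Every population in the class has $|\gamma|\le\sqrt J/\lambda$, so it suffices to consider large $T$. Take $d$ to be a small constant multiple of $T/(\log T)^{2(J-1)}$, so that the degree in Lemma 2 with $n=J-1$ is at most $T-3$. Let $U^j$ be the resulting path polynomial for the set of all treatments other than $j$.

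Fix a type, and let $h_j(k)$ be the expected time to reach $j$ from $k$, with $h_j(j)=0$. Then $h_j-P_\theta h_j=1$ away from $j$, so Lemma 2 gives

$$
0\le1-U^j(P_\theta)(k,j)\le h_j(k)/d^2.
$$

The mean return time to $j$ is $1/\pi_\theta(j)$, by Kac's formula. Hence $\pi_\theta(j)\sum_kP_\theta(j,k)h_j(k)\le1$. Define

$$
\hat Q_\theta(k,l)=\sum_j\pi_\theta(j)\,P_\theta(j,k)\,U^j(P_\theta)(k,j)\,P_\theta(j,l).
$$

The last two bounds imply that, for every type,

$$
\sum_{k,l}|Q_\theta(k,l)-\hat Q_\theta(k,l)|\le J/d^2. \tag{8}
$$

Moreover, $\hat Q_\theta(k,l)$ is a fixed linear combination of the probabilities of paths $(J_0,\dots,J_t)$ that end at $l$, with $t\le T-1$.

Now take two populations with the same panel distribution, and mark the second with tildes. By stationarity, their period effects differ by a constant of absolute value at most two. Absorb this constant into $\tilde y$. This leaves $\tilde r$ and $\tilde\gamma$ unchanged and gives $|\tilde y_j|\le3$.

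For any path ending at $l$ in period $t$, Assumption TE gives

$$
E\big[\mathbf 1[\text{path}]\,(Y_t-\tau_t)\big]=E\big[P(\text{path}\mid\theta)\,y_l(\theta)\big].
$$

The two populations therefore agree on $E[\hat Q_\theta]$ and $E[\hat Q_\theta y]$. They also agree on $E[\pi_\theta]$ and $E[\operatorname{diag}(\pi_\theta)y]$. By (6) and (8),

$$
\|R-\tilde R\|\le2J/d^2,\qquad|r-\tilde r|\le4J/d^2.
$$

Finally, $R(\gamma-\tilde\gamma)=r-\tilde r+(\tilde R-R)\tilde\gamma$, so

$$
|\gamma-\tilde\gamma|\le\frac{1}{\lambda d^2}\Big(4J+\frac{2J^{3/2}}{\lambda}\Big).
$$

Substituting the value of $d$ gives the upper bound in (4). $\square$
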